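# The Trade-off Between Nash Regret and External Regret in Matrix Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who repeatedly plays an unknown zero-sum matrix game and observes only the opponent's action and a noisy payoff. Maiti, Jamieson and Ratliff asked whether polylogarithmic Nash regret can be combined with $\sqrt T$ external regret. We answer this question game by game. Call a row *borderline* if it is a best response to some, but not all, of the opponent's minimax strategies. For every budget $H(T)\le T$ that grows faster than $\sqrt{T\log T}$, we give an algorithm whose external regret is at most $H(T)$ in all games. Its Nash regret is polylogarithmic in every game without a borderline row, which includes every game with a unique equilibrium. In the remaining games it pays an additional $O(T/H(T))$, and we prove a matching lower bound for each such game with entries in $(0,1)$. The condition on the budget is also sharp: any constant multiple of $\sqrt{T\log T}$ forces polynomial Nash regret in some $2\times2$ game with a unique equilibrium.

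## 1 Introduction

A player in a repeated zero-sum game has two natural goals. Against a strong opponent she wants to secure the value of the game, and her shortfall from it is the *Nash regret*. Against a weak opponent she wants to earn as much as her best fixed action, and her shortfall from that is the *external regret*. When the payoff matrix is unknown, she must pursue both goals while learning it from noisy payoffs.

Each goal has been studied separately. Adversarial bandit algorithms have external regret $\tilde O(\sqrt T)$ [1], which also bounds their Nash regret. O'Donoghue, Lattimore and Osband [2] obtained $\tilde O(\sqrt T)$ Nash regret by optimism. Maiti, Jamieson and Ratliff [3] showed that instance-dependent polylogarithmic Nash regret is possible under noisy full information, and for $2\times2$ games under bandit feedback. Zhang [4] extended the bandit result to all finite games.

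Standard no-regret algorithms such as Hedge can suffer $\Omega(\sqrt T)$ Nash regret in a fixed game [3]. The authors of [3] therefore asked whether one algorithm can have polylogarithmic Nash regret and $\sqrt T$ external regret.

**Our contribution:** We settle this question under bandit feedback. Suppose that the external regret must be at most $H(T)$ in every game.

1. If $H(T)/\sqrt{T\log T}\to\infty$, our Secure-then-Bet (STB) algorithm has polylogarithmic Nash regret in every game without a borderline row.
2. In games with a borderline row, the same algorithm has Nash regret $O(T/H(T))$ plus a polylogarithmic term. Every learner pays $\Omega(T/H(T))$ in each such game with entries in $(0,1)$, provided $H(T)=o(T)$.
3. If $H(T)/\sqrt{T\log T}$ does not tend to infinity, then no learner achieves the guarantee in item 1.

The algorithm is not told which case it faces.

**Related work:** Ito et al. [5] prove logarithmic regret against the pure-strategy maximin value, including for the no-regret algorithm Tsallis-INF. Their benchmark equals the value when a pure equilibrium exists, but can be smaller otherwise.

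With full information, constant regret to one designated strategy is compatible with $O(\sqrt{T\log T})$ regret to all others, but not with $O(\sqrt T)$ [6, 7, 8]. Our bets follow this line of work and use a clipped form of the Prod update [9]. With bandit feedback, Lattimore [10] showed that favouring one arm forces a product trade-off with the regret to the other arms. Theorem 2(a) adapts that argument, and our second stage uses the MOSS index [11] in a similarly unbalanced way. Our main task is to identify the games in which this trade-off can be avoided, and to avoid it.

We also use optimistic completion of unknown entries from R-max [12], and the principle of risking only past winnings from safe opponent exploitation [13]. Our base routine makes small corrections around an estimated equilibrium, as in [3]. Its guarantee overlaps with the theorem of [4], and we do not claim polylogarithmic Nash regret alone as new. We prove that guarantee here because we need it on every time interval, together with control of the routine's support.

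## 2 Problem Formulation

A game is a matrix $A\in[0,1]^{n\times m}$. We write $A(x,y)=x^\top Ay$ and identify pure actions with unit vectors. The value is $V(A)=\max_x\min_yA(x,y)$, where $x$ and $y$ are probability vectors. Let $X^*(A)$ and $Y^*(A)$ be the sets of optimal strategies of the row player and the column player.

The learner knows $n$, $m$ and the horizon $T$. In round $t$ she chooses a distribution $p_t$ over rows. The opponent knows $A$, the history and $p_t$, and chooses a column $j_t$, possibly at random. A row $i_t\sim p_t$ is then drawn. The learner observes $i_t$, $j_t$ and a reward $r_t\in[0,1]$. The reward is drawn independently from a fixed distribution with mean $A_{i_tj_t}$, attached to the cell $(i_t,j_t)$.

The Nash regret and the external regret are

$$R^N(A,T)=\sup\ \mathbb E\sum_{t=1}^T\big(V(A)-A(p_t,j_t)\big),$$

$$R^E(A,T)=\sup\ \mathbb E\max_i\sum_{t=1}^T\big(A_{ij_t}-A(p_t,j_t)\big).$$

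Both suprema are over opponents and reward distributions. In [3], external regret is defined with the opponent's mixed strategy in place of $j_t$. This changes it by $O(\sqrt{T\log n})$, which affects none of our rates. Logarithms are natural.

## 3 The Secure-then-Bet Algorithm

We first define the structural condition, and then give the algorithm and the main theorems. The sets of *essential* rows and *borderline* rows are

$$S(A)=\{i:\ x_i>0\text{ for some }x\in X^*(A)\},$$

$$B(A)=\{i:\ A(i,y)=V(A)>A(i,y')\text{ for some }y,y'\in Y^*(A)\}.$$

If $i$ is borderline, the opponent can play optimally while making row $i$ lose an arbitrarily small amount per round. The learner must sample the row to rule out a small gain, and nothing compensates her for these samples. If $B(A)$ is empty, an inessential row can look competitive only when some essential row is clearly profitable. The following lemma states this. All lemmas are proved in the appendix.

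**Lemma 1.** *If $B(A)$ is empty, there is $\Delta>0$ such that no distribution $y$ satisfies both*

$$\max_{i\in S(A)}A(i,y)\le V(A)+\Delta\qquad\text{and}\qquad\max_{i\notin S(A)}A(i,y)\ge V(A)-\Delta .$$

**Parameters.** Put $L=\log T$ and $G=\sqrt{TL}$. Let $H=H(T)\le T$ satisfy $H/G\to\infty$. Choose any $\omega=\omega(T)\to\infty$ with

$$\omega\le\min\{(H/G)^{1/4},\,L^{1/6}\},$$

and set

$$\Lambda=32\omega L,\qquad K=\lceil\omega^6\Lambda\rceil,\qquad W=\lceil\omega^3G\rceil,\qquad\delta=\frac{H}{18\sqrt{nm}\,T}.$$

We take $T$ large enough that $\omega\ge2n$.

**The secure routine.** A cell is *known* once it has been visited $K$ times. A *phase* is a maximal run of rounds that start with the same set of known cells. There are at most $nm+1$ phases.

Let $M$ equal $A$ on known cells and $1$ elsewhere, so that $V(M)\ge V(A)$. Its estimate $\hat M$ holds the sample means on known cells and $1$ elsewhere. Algorithm 1 proposes a strategy $x_t$ in each round.

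---

**Algorithm 1: Secure routine**

*At the start of each phase:*

1. Let $\hat X$ be the set of distributions $x$ with $\hat M(x,j)\ge V(\hat M)-2\omega^{-3}$ for all $j$. Maximize each of the $n+m$ functions $x_i$ and $\hat M(x,j)$ over $\hat X$. Let $\bar x$ be the average of the $n+m$ maximizers.
2. Set $I=\{i:\bar x_i\ge2/\omega\}$ and $J=\{j:\hat M(\bar x,j)\le V(\hat M)+1/\omega\}$. Give each $j\in J$ the scale $N_j=K$.

*The phase is divided into segments. At the start of each segment, refresh $\hat M$ and do the following.*

3. Put $\epsilon_j=\sqrt{\Lambda/N_j}$. Find a distribution $x^\circ$ on $I$ and a number $v$ such that $\|x^\circ-\bar x\|_\infty\le\omega^{-2}$ and $|\hat M(x^\circ,j)-v|\le\epsilon_j$ for all $j\in J$.
4. Let $\hat a_j$ be the orthogonal projection of $(\hat M_{ij})_{i\in I}$ onto $Z=\{z\in\mathbb R^I:\sum_iz_i=0\}$. Starting from $F=\emptyset$, scan $J$ in decreasing order of $N_j$.
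   - If $\hat a_j$ is farther than $1/\omega$ from the span of $\{\hat a_b:b\in F\}$, add $j$ to $F$ and set $\hat\alpha_{jj}=1$.
   - Otherwise, write the projection of $\hat a_j$ onto this span as $\sum_b\hat\alpha_{jb}\hat a_b$.

   All unassigned coefficients are zero.
5. For $j\in J$, let $s_j$ be the shortest vector in $Z$ with $\hat a_b^\top s_j=\hat\alpha_{jb}/N_b$ for all $b\in F$.

*In each round of the segment, with $\nu_j$ the number of plays of $j\in J$ in the segment so far:*

6. Propose $x_t=x^\circ+\sum_{j\in J}\nu_js_j$.
7. After the round, update the counts and compute $q_b=\sum_j\nu_j\hat\alpha_{jb}$. If $|q_b|\ge\omega\sqrt{\Lambda N_b}$ for some $b\in F$, end the segment and call it *winning*. Otherwise, if $\nu_j=N_j$ for some $j$, double $N_j$ and end the segment.

*Fallback:* if step 3 is infeasible, or a coordinate of $x_t$ in $I$ would be below $1/\omega$, propose the uniform distribution on $I$ for the rest of the phase.

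---

We write $I_t$ and $M_t$ for the set $I$ and the matrix $M$ in round $t$. In every game, $x_t(i)\ge1/\omega$ for all $i\in I_t$.

**Bets.** A *bet* has a rate $\eta\ge1/T$ and receives signals $z_t$ with $|\eta z_t|\le1/2$. Its weight starts at $T^{-2}$ and follows

$$w_{t+1}=\min\Big\{\frac1{4n},\ \max\big\{T^{-2},\,w_t(1+\eta z_t)\big\}\Big\}.$$

Its *gain* is the sum of $w_tz_t$ over the rounds so far.

**Lemma 2.** *At any time, the gain $\Gamma$ of a bet satisfies $\Gamma\ge-1$. Moreover, every interval $\mathcal T$ of its past rounds satisfies*

$$\sum_{t\in\mathcal T}(z_t-\eta z_t^2)\le\frac{2L}\eta+4n(\Gamma+1).$$

Algorithm 2 adds bets to the proposals $x_t$. The secure routine runs without interruption through Stages 1 and 2, and it sees all observations.

---

**Algorithm 2: STB**

**Stage 1.** Run the following $n+1$ bets.

- Bet $0$ has rate $1/2$ and signal $\chi_t-\omega^{-2}$. Here $\chi_t=1$ if column $j_t$ has an unknown cell at the start of round $t$, and $\chi_t=0$ otherwise.
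- Bet $i\in\{1,\dots,n\}$ has rate $\sqrt{L/T}/\omega$ and signal
$$z_{t,i}=\mathbf 1\{i\in I_t\}\ r_t\ \frac{\mathbf 1\{i_t=i\}-x_t(i_t)}{p_t(i_t)}.$$

With $\pi$ the uniform distribution on all rows, play

$$p_t=x_t+w_{t,0}(\pi-x_t)+\sum_{i\in I_t}w_{t,i}(e_i-x_t).$$

Divide time into windows of $W$ rounds. At the end of a window, go to Stage 2 if either test holds.

- **(T1)** Some bet $i\ge1$ has gain at least $\omega^2G$.
- **(T2)** The window lies within one phase, and for some $i\notin I$ the sum of $\hat d_{t,i}=\hat M_{ij_t}-\hat M(x_t,j_t)$ over the window exceeds $-W/\omega$. Here $\hat M$ is the estimate from the start of the phase.

**Stage 2.** For a cell with $s$ earlier visits in this stage, with mean reward $\hat\mu_s$, define

$$U_{ij}=\min\Big\{1,\ \hat\mu_s+\sqrt{\tfrac4s\log^+\tfrac1{s\delta^2}}\Big\},\qquad U_{ij}=1\text{ if }s=0,$$

where $\log^+a=\max\{0,\log a\}$. Start a new bet for each row $i$, with rate $\sqrt{L/T}$ and signal

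$$z'_{t,i}=U_{ij_t}-\hat v_t-\delta,\qquad\text{where }\hat v_t=r_t\,x_t(i_t)/p_t(i_t).$$

With $w'_{t,i}$ the weights of these bets, play $p_t=x_t+\sum_iw'_{t,i}(e_i-x_t)$. Go to Stage 3 as soon as one of them has gain at least $\omega G$.

**Stage 3.** Run Exp3.P [1] for the remaining rounds.

---

The weights sum to at most $1/2$, so $p_t\ge x_t/2$ in Stages 1 and 2. Hence $|z_{t,i}|\le2\omega$ and $|z'_{t,i}|\le3$, and Lemma 2 applies to all bets for large $T$.

**Theorem 1.** *There is $T_0$, independent of the game, such that for all $T\ge T_0$ and all $A\in[0,1]^{n\times m}$, STB satisfies $R^E(A,T)\le H$ and*

$$R^N(A,T)\le\begin{cases}D_A\,\omega^3\log^2T&\text{if }B(A)\text{ is empty},\\[2pt] D_A\,\omega^3\log^2T+126\,(nm)^{3/2}\,T/H&\text{otherwise.}\end{cases}$$

*The constant $D_A$ depends on $A$ and on the functions $H$ and $\omega$, but not on $T$.*

*Remark 1 (Comparison with earlier results).* We always have $\omega^3\log^2T\le\log^{5/2}T$, and $\omega$ may diverge as slowly as we like. If the opponent's minimax strategy is unique, then $B(A)$ is empty. Taking $H=\sqrt T\log T$ therefore gives polylogarithmic Nash regret in every such game, together with $\tilde O(\sqrt T)$ external regret in all games.

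For the lower bounds, define for $\gamma\in(0,1/4)$ the game

$$A^\gamma=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac14\begin{pmatrix}-\gamma&\gamma\\1-\gamma&\gamma-1\end{pmatrix}.$$

Its value is $1/2$, and its unique equilibrium is $x=(1-\gamma,\gamma)$, $y=(1/2,1/2)$.

**Theorem 2 (Lower bounds).** *Fix $T$ and any $H\ge\sqrt T$. Suppose a learner has $R^E(A',T)\le H$ for all $A'\in[0,1]^{n\times m}$.*

*(a) Let $A\in(0,1)^{n\times m}$ have a borderline row. There is $c_A>0$, depending only on $A$, such that $R^N(A,T)\ge c_AT/H$ whenever $H\le c_AT$.*

*(b) If $n=m=2$, $H\le T/32$ and $T\ge1/\gamma$, then*

$$R^N(A^\gamma,T)\ge\frac{\gamma\sqrt T}{100}\exp\Big(-\frac{1536\,\gamma H^2}{T}\Big).$$

*Remark 2 (Optimality of STB).* For the games in part (a), the optimal Nash regret is $\Theta(T/H)$ whenever $H/G\to\infty$ and $H\le T/\log^{5/2}T$. Part (a) also shows that a learner with polylogarithmic Nash regret in *all* games has worst-case external regret at least $T/\mathrm{polylog}(T)$.

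Now suppose $H\le\kappa\sqrt{T\log T}$ for a constant $\kappa$ and infinitely many $T$. For small enough $\gamma$, part (b) gives $R^N(A^\gamma,T)\ge T^{0.49}$ infinitely often. Duplicating rows and columns extends this to all $n,m\ge2$ and creates no borderline row. So the condition $H/G\to\infty$ in Theorem 1 is necessary.

## 4 Analysis of the STB Algorithm

Fix a game, its reward distributions and an opponent. Write $V=V(A)$, and let

$$d_{t,i}=A_{ij_t}-A(x_t,j_t)$$

be the advantage of row $i$ over the proposal. Constants $C$ depend only on $n$ and $m$. Positive constants $C_A$ and $c_A$ may also depend on $A$. All of them may change from line to line. A game has at most $2^{nm}$ completions $M$, so constants that depend on $M$ are of the second kind.

**Lemma 3.** *There is an event $\mathcal E$, of probability at least $1-C/T^2$, on which the following hold.*

- *(E1) For each cell and each $s\le T$, the mean of its first $s$ rewards is within $\sqrt{2L/s}$ of $A_{ij}$.*
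- *(E2) In each interval $\mathcal T$, each cell $(i,j)$ has at least $\frac12\sum_{t\in\mathcal T}p_t(i)\mathbf 1\{j_t=j\}-4L$ visits.*
- *(E3) For each row $i$ and each interval $\mathcal T$ in Stage 1, $\sum_{t\in\mathcal T}(d_{t,i}\mathbf 1\{i\in I_t\}-z_{t,i})\le9\omega G$.*

The rounds in which a given cell is unknown form an interval with at most $K$ visits to that cell. So (E2) gives

$$\sum_t\sum_ip_t(i)\,\mathbf 1\{(i,j_t)\text{ is unknown in round }t\}\le nm(2K+8L)\le CK.\tag{1}$$

We prove one proposition for the secure routine and one for each betting stage.

**Proposition 1.** *For all sufficiently large $T$, depending on $A$, the following holds on $\mathcal E$. In every phase $I=S(M)$, and every interval $\mathcal T$ within Stages 1 and 2 satisfies*

$$\sum_{t\in\mathcal T}\big(A(x_t,j_t)-V(M_t)\big)\ge-\rho,\qquad\text{where }\rho=C_A\omega^3L^2.$$

*Proof.* Fix a phase.

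**The sets $I$ and $J$.** By (E1), every entry of $\hat M$ is within $\omega^{-3}$ of the corresponding entry of $M$. Hence $X^*(M)\subseteq\hat X$, and every $x\in\hat X$ guarantees $V(M)-4\omega^{-3}$ in $M$.

Hoffman's bound [15] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. So some $x^*\in X^*(M)$ satisfies $\|x^*-\bar x\|\le C_A\omega^{-3}$.

Call column $j$ *tight* if $M(x,j)=V(M)$ for all $x\in X^*(M)$. Because $\bar x$ is close to $x^*$, we have $\bar x_i\le C_A\omega^{-3}$ for $i\notin S(M)$, and $\hat M(\bar x,j)\le V(\hat M)+C_A\omega^{-3}$ for tight $j$. Because $\bar x$ averages the maximizers in step 1, we have $\bar x_i\ge c_A$ for $i\in S(M)$, and $\hat M(\bar x,j)\ge V(\hat M)+c_A$ for the columns that are not tight.

Thus $I=S(M)$, the set $J$ consists of the tight columns, and

$$x^*_i\ge c_A\quad(i\in I),\qquad M(x^*,j)\ge V(M)+c_A\quad(j\notin J).\tag{2}$$

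Define $a_j$ from $M$ as $\hat a_j$ is defined from $\hat M$. For $j\in J$ and any $x\in\mathbb R^I$ whose coordinates sum to one,

$$u_j(x):=M(x,j)-V(M)=a_j^\top(x-x^*).$$

**Accuracy of the estimates.** Fix a segment and a known cell $(i,j)\in I\times J$. If $N_j>K$, an earlier segment contained $N_j/2$ plays of $j$, each with $p_t(i)\ge1/(2\omega)$. By (E2), the cell has at least $N_j/(8\omega)-4L$ visits. It also has at least $K\ge4L$ visits. Averaging these bounds gives at least $N_j/(16\omega)$ visits, which is also true if $N_j=K$.

On unknown cells $\hat M=M$. So (E1) yields

$$|\hat M_{ij}-M_{ij}|\le\epsilon_j\le\omega^{-3}\qquad(i\in I,\ j\in J).\tag{3}$$

In particular, $(x^*,V(M))$ is feasible in step 3.

The distance from any $a_j$ to the span of an independent set of the $a_b$ is either zero or at least $c_A$. Its estimate has error at most $C_A\omega^{-3}$. By induction along the scan, step 4 adds $j$ to $F$ exactly when $a_j$ lies outside the span of the true vectors already selected.

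Write $a_j=\sum_{b\in F}\alpha_{jb}a_b$. Both $\alpha_{jb}$ and $\hat\alpha_{jb}$ vanish unless $N_b\ge N_j$. Least-squares coefficients are locally Lipschitz in the data when the regressors are independent, and the regression for $j$ uses only columns with $\epsilon_b\le\epsilon_j$. The matrix with rows $\hat a_b^\top$, $b\in F$, also has a pseudoinverse of norm at most $C_A$. Therefore

$$|\hat\alpha_{jb}-\alpha_{jb}|\le C_A\epsilon_j,\qquad|\hat\alpha_{jb}|\le C_A,\qquad\|s_j\|\le C_A/N_j.\tag{4}$$

By a *position* of the segment we mean any value taken by $x=x^\circ+\sum_j\nu_js_j$, including the value after its last round. By step 7 and (4), every position has $|q_b|\le2\omega\sqrt{\Lambda N_b}$. The vector $x-x^\circ$ is the shortest solution of the equations $\hat a_b^\top z=q_b/N_b$. Since $N_b\ge\omega^6\Lambda$,

$$\|x-x^\circ\|+\|x^\circ-x^*\|\le C_A\omega^{-2}.\tag{5}$$

By (2) and (5), the fallback is never used, and $M(x_t,j_t)\ge V(M)$ whenever $j_t\notin J$.

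**The starting point.** We claim that

$$|u_j(x^\circ)|\le C_A\epsilon_j\qquad(j\in J).\tag{6}$$

Step 3 and (3) give

$$|u_j(x^\circ)-(v-V(M))|\le2\epsilon_j.\tag{7}$$

So it suffices to prove $|v-V(M)|\le C_A\sqrt{\Lambda/N^*}$, where $N^*=\max_jN_j$.

If $N^*=K$, all the $\epsilon_j$ are equal. Take $y\in Y^*(M)$. By complementary slackness, $y$ is supported on $J$ and $M(i,y)=V(M)$ for $i\in I$. Thus $\sum_jy_ju_j(x^\circ)=0$, and averaging (7) against $y$ proves the bound.

If $N^*>K$, consider an earlier segment at whose end a scale was doubled to $N^*$, and mark its quantities with primes. Its final counts satisfy $\nu'_j\le N'_j\le N_j$ and $\sum_j\nu'_j\ge N^*/2$. Hence

$$\sum_j\nu'_j\epsilon_j\le\sum_j\nu'_j\epsilon'_j\le m\sqrt{\Lambda N^*}.$$

That segment was not winning. Applying (4) to it gives

$$\Big\|\sum_j\nu'_ja_j\Big\|\le C_A\Big(\sum_{b\in F'}|q'_b|+\sum_j\nu'_j\epsilon'_j\Big)\le C_A\omega\sqrt{\Lambda N^*}.$$

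By (5), it follows that $|\sum_j\nu'_ju_j(x^\circ)|\le C_A\sqrt{\Lambda N^*}$. Summing (7) with weights $\nu'_j$ now gives $\frac{N^*}2|v-V(M)|\le C_A\sqrt{\Lambda N^*}$. This proves (6).

**A potential function.** Define $\Phi(x)=\frac12\sum_{b\in F}N_bu_b(x)^2$. At any position,

$$u_b(x)=u_b(x^\circ)+q_b/N_b+(a_b-\hat a_b)^\top(x-x^\circ).$$

By (3), (5) and (6), this is within $C_A\epsilon_b$ of $q_b/N_b$. For large $T$ we conclude that:

- at every position, $|u_b(x)|\le3\omega\epsilon_b$, and so $\Phi(x)\le C\omega^2\Lambda$;
- at the start, $\Phi(x^\circ)\le C_A\Lambda$;
- at the end of a winning segment, $\Phi(x)\ge\omega^2\Lambda/8$.

A play of $j\in J$ changes $u_b$ by $\hat\alpha_{jb}/N_b+\xi_b$, where $\xi_b=(a_b-\hat a_b)^\top s_j$ and $|\xi_b|\le C_A\epsilon_b/N_j$. Since $u_j=\sum_b\alpha_{jb}u_b$,

$$\Phi(x+s_j)-\Phi(x)-u_j(x)=\sum_b(\hat\alpha_{jb}-\alpha_{jb})u_b(x)+\sum_bN_bu_b(x)\xi_b+\frac12\sum_bN_b\Big(\frac{\hat\alpha_{jb}}{N_b}+\xi_b\Big)^2.$$

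The first sum involves only indices with $\epsilon_b\le\epsilon_j$, so it is at most $C_A\omega\epsilon_j^2=C_A\omega\Lambda/N_j$. The second obeys the same bound, because $N_b\epsilon_b^2=\Lambda$. The third is at most $C_A(1/N_j+\Lambda/N_j^2)\le C_A/N_j$. Therefore

$$u_j(x)\ge\Phi(x+s_j)-\Phi(x)-C_A\omega\Lambda/N_j.$$

A segment contains at most $N_j$ plays of $j$, so the error terms sum to at most $C_A\omega\Lambda$. Over a complete winning segment, the sum of $M(x_t,j_t)-V(M)$ is thus at least $\omega^2\Lambda/8-C_A\omega\Lambda\ge0$. Over any subinterval of any segment, it is at least $-C_A\omega^2\Lambda$.

**Summation.** A segment that is not winning either doubles a scale or is the last of its phase. There are at most $CL$ such segments in total. An interval $\mathcal T$ cuts at most two segments, so

$$\sum_{t\in\mathcal T}\big(M_t(x_t,j_t)-V(M_t)\big)\ge-C_A\omega^2\Lambda L.$$

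By (1) and $x_t\le2p_t$, replacing $M_t(x_t,j_t)$ by $A(x_t,j_t)$ costs at most $CK$. Both losses are at most $C_A\omega^3L^2$, because $\omega^6\le L$. ∎

In the next two propositions, the required size of $T$ does not depend on $A$. Let $\Gamma_1,\dots,\Gamma_n$ be the final gains of the row bets of Stage 1. Let $\mathcal S_2$ and $\mathcal S_3$ be the events that Stages 2 and 3 are entered.

**Proposition 2.** *For large $T$, the following hold in Stage 1 on $\mathcal E$.*

*(i) For each complete window within one phase and each row $i$, the sums of $\hat d_{t,i}$ and of $d_{t,i}$ over the window differ by at most $W/\omega$.*

*(ii) If bet $i\ge1$ has gain below $\omega^2G$ after some round, then every interval $\mathcal T$ up to that round satisfies $\sum_{t\in\mathcal T}d_{t,i}\mathbf 1\{i\in I_t\}\le C\omega^2G$.*

*Moreover,*

$$\mathbb E\sum_{t\in\text{Stage 1}}A(p_t-x_t,j_t)\ge\mathbb E\sum_{i=1}^n\Gamma_i-C\omega^2K.\tag{8}$$

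*Proof.* Every row has probability at least $w_{t,0}/n$. So (1) gives $\sum_tw_{t,0}\chi_t\le CK$ on $\mathcal E$. The gain of bet $0$ is $\sum_tw_{t,0}(\chi_t-\omega^{-2})$, and by Lemma 2 it lies in $[-1,CK]$. Its lower bound gives

$$\sum_tw_{t,0}\le C\omega^2K.\tag{9}$$

The signal $z=\chi_t-\omega^{-2}$ satisfies $z-z^2/2\ge\chi_t/2-2\omega^{-2}$. By Lemma 2 and the upper bound on the gain, each window has at most $4W\omega^{-2}+CK\le5W\omega^{-2}$ rounds with $\chi_t=1$.

The error $|\hat d_{t,i}-d_{t,i}|$ is at most $2$ in those rounds, and at most $2\omega^{-3}$ in the others. Its sum over the window is at most $12W\omega^{-2}\le W/\omega$. This proves (i).

For (ii), Lemma 2 and $|z_{t,i}|\le2\omega$ give

$$\sum_{t\in\mathcal T}z_{t,i}\le4\omega G+2\omega G+4n(\omega^2G+1),$$

and the claim follows from (E3).

Finally,

$$A(p_t-x_t,j_t)\ge\sum_{i\in I_t}w_{t,i}d_{t,i}-w_{t,0}.$$

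Given the history and $j_t$, the signal $z_{t,i}$ has mean $d_{t,i}\mathbf 1\{i\in I_t\}$. Summing over Stage 1, taking expectations, and using (9) and $\mathbb P(\mathcal E^c)\le C/T^2$ proves (8). ∎

**Proposition 3.** *For large $T$,*

$$\mathbb E\sum_{t\in\text{Stage 2}}A(p_t-x_t,j_t)\ge\omega G\,\mathbb P(\mathcal S_3)-n-\frac{7nm}\delta\,\mathbb P(\mathcal S_2),\tag{10}$$

$$\mathbb E\max_i\sum_{t\in\text{Stage 2}}d_{t,i}\le\frac H2+C\omega G.\tag{11}$$

*Proof.* Condition on the history at the start of Stage 2. The subsequent rewards of each cell can be read from a fresh i.i.d. sequence. Let $U_{ij}(s)$ be the index after $s$ of them.

The bonus in the index decreases in $s$. Comparing its sum with an integral and using Hoeffding's inequality gives

$$\begin{aligned}\sum_{s\ge0}\mathbb E\big(U_{ij}(s)-A_{ij}-\delta\big)_+&\le1+\int_0^{\delta^{-2}}\sqrt{\tfrac4s\log\tfrac1{s\delta^2}}\,ds+\int_\delta^\infty\sum_{s\ge1}e^{-2sa^2}\,da\\&\le1+\frac{2\sqrt{2\pi}}\delta+\frac1{2\delta}\le\frac7\delta.\end{aligned}\tag{12}$$

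Given the history and $j_t$, the estimate $\hat v_t$ has mean $A(x_t,j_t)$. Also $w'_{t,i}\le p_t(i)$. Writing $\Gamma'_i$ for the final gain of bet $i$, we obtain

$$\mathbb E\sum_tw'_{t,i}d_{t,i}\ge\mathbb E\,\Gamma'_i-\mathbb E\sum_t\mathbf 1\{i_t=i\}\big(U_{ij_t}-A_{ij_t}-\delta\big)_+\ge\mathbb E\,\Gamma'_i-\frac{7m}\delta.$$

The last step uses (12), since each visit to a cell advances its count by one. By Lemma 2 and the stopping rule, $\sum_i\Gamma'_i\ge\omega G\,\mathbf 1_{\mathcal S_3}-n$. Summing over $i$ and removing the conditioning proves (10).

For (11) we use [17, Lemma 9.3]. It states that if $\bar\xi_s$ is the mean of the first $s$ terms of an independent, centred, $1$-subgaussian sequence, then for every $a>0$,

$$\mathbb P\Big(\exists s\ge1:\ \bar\xi_s+\sqrt{\tfrac4s\log^+\tfrac1{s\delta^2}}+a\le0\Big)\le\frac{15\delta^2}{a^2}.$$

Let $\Xi=\max_{i,j}\sup_s(A_{ij}-U_{ij}(s))_+$. A union bound gives

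$$\mathbb E\,\Xi\le\int_0^\infty\min\{1,15nm\delta^2/a^2\}\,da\le8\sqrt{nm}\,\delta.$$

The stopping rule ensures $\Gamma'_i\le\omega G+1$. So Lemma 2 gives $\sum_tz'_{t,i}\le C\omega G$, and hence

$$\max_i\sum_td_{t,i}\le C\omega G+T(\delta+\Xi)+\sum_t\big(\hat v_t-A(x_t,j_t)\big).$$

The last sum has mean zero, and $T(\delta+\mathbb E\,\Xi)\le9\sqrt{nm}\,T\delta=H/2$. ∎

We can now prove the main theorem.

*Proof (of Theorem 1).* Against adaptive opponents, Exp3.P has expected regret $O(\sqrt{nT\log(nT)})$ relative to the best row in hindsight; see [1] and [16, Section 3.2]. Replacing realized rewards by their means costs $O(\sqrt{T\log n})$. So the expected external regret of Stage 3 is at most $CG\,\mathbb P(\mathcal S_3)$. The best row in hindsight averages at least $V$, so the same bound holds for the Nash regret of that stage. We also note that, for large $T$,

$$\frac{7nm}\delta=126(nm)^{3/2}\,\frac TH\le G.\tag{13}$$

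**External regret.** Work on $\mathcal E$ and fix a row $i$. The last window of Stage 1 contributes at most $W$ to $\sum_td_{t,i}$. In all earlier windows, neither test held. Their rounds fall into three groups.

- The rounds with $i\in I_t$ contribute at most $C\omega^2G$, by Proposition 2(ii).
- Each window within one phase, with $i\notin I$, contributes at most $0$, by Proposition 2(i) and the failure of (T2).
- The remaining rounds lie in windows that meet more than one phase. They contribute at most $nmW$.

Hence $\mathbb E\max_i\sum_{t\in\text{Stage 1}}d_{t,i}\le C\omega^3G$.

The regret to row $i$ in a round of Stage 1 or 2 is $d_{t,i}-A(p_t-x_t,j_t)$. Adding the three stages and using (8), (10), (11), (13) and $\Gamma_i\ge-1$, we get

$$R^E(A,T)\le\frac H2+C\omega^3G\le\frac H2+\frac{CH}\omega.$$

This is at most $H$ for $T\ge T_0$. Proposition 1 was not used, so $T_0$ does not depend on $A$.

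**Nash regret in a general game.** We may assume that $T$ is large depending on $A$, since smaller horizons are absorbed in $D_A$. Put

$$Y=\sum_{t\in\text{Stages 1, 2}}\big(A(x_t,j_t)-V\big)+\sum_{i=1}^n\Gamma_i.$$

For large $T$, the term $\omega G\,\mathbb P(\mathcal S_3)$ in (10) covers the Nash regret of Stage 3. So (8) and (10) give

$$\mathbb E\sum_{t=1}^T\big(V-A(p_t,j_t)\big)\le-\mathbb E\,Y+C\omega^2K+\frac{7nm}\delta\,\mathbb P(\mathcal S_2).\tag{14}$$

On $\mathcal E$, Proposition 1 and $V(M_t)\ge V$ give $Y\ge-\rho-n$. Off $\mathcal E$, we have $Y\ge-T-n$. Since $\omega^2K\le C\omega^3L^2$, equations (13) and (14) prove the bound for general games.

**Nash regret when $B(A)$ is empty.** We claim that

$$Y\ge\omega^2G-2\rho-n\qquad\text{on }\mathcal E\cap\mathcal S_2.\tag{15}$$

If (T1) holds at the end of Stage 1, this follows from Proposition 1 and Lemma 2.

Otherwise, (T2) holds in the last window for some row $i\notin I$. Let $\bar y$ be the empirical distribution of the columns in that window, and let $\bar v$ be the average of $A(x_t,j_t)$ over it. If $\bar v\ge V+1/\omega$, the window contributes at least $W/\omega\ge\omega^2G$ to $Y$. Applying Proposition 1 before and after the window then proves (15).

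It remains to rule out $\bar v<V+1/\omega$. By Proposition 1,

$$\bar v\ge V(M)-\rho/W\ge V(M)-1/\omega,$$

so in this case $V\le V(M)<V+2/\omega$. There are finitely many completions, so $V(M)=V$ for large $T$. Since $M\ge A$ entrywise, it follows that $X^*(A)\subseteq X^*(M)$. Thus $S(A)\subseteq S(M)=I$, and in particular $i\notin S(A)$.

Test (T2) and Proposition 2(i) give

$$A(i,\bar y)\ge\bar v-2/\omega\ge V-3/\omega.$$

Since (T1) fails, Proposition 2(ii) gives, for every $k\in S(A)$,

$$A(k,\bar y)\le\bar v+C\omega^2G/W\le V+C/\omega.$$

For large $T$ these two inequalities contradict Lemma 1. This proves (15).

It follows that $\mathbb E\,Y\ge\omega^2G\,\mathbb P(\mathcal S_2)-2\rho-C$. By (13), the first term here covers the last term of (14). The Nash regret is therefore at most $C_A\omega^3L^2$. ∎

## 5 Analysis of the Lower Bounds

We use Bernoulli rewards, the chain rule for relative entropy, and the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. In both parts, $\varepsilon=8H/T$.

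*Proof (of Theorem 2(a)).* Let $i$ be a borderline row, and choose $\beta>0$ such that all entries of $A$ lie in $[\beta,1-\beta]$. The set $Y^*(A)$ is convex. So if $c_A$ is small enough, then $\varepsilon\le\beta/4$ and some $y\in Y^*(A)$ has $A(i,y)=V(A)-\varepsilon$.

Let the opponent draw columns independently from $y$. Obtain $A'$ from $A$ by adding $2\varepsilon$ to row $i$. Let $\mathbb P$ and $\mathbb P'$ be the laws of play in the two games, and let $N$ be the number of plays of row $i$.

No row of $A$ earns more than $V(A)$ against $y$. Hence $R^N(A,T)\ge\varepsilon\,\mathbb EN$. In $A'$, row $i$ beats every other row by at least $\varepsilon$ against $y$. Hence $\varepsilon\,\mathbb E'[T-N]\le H$, that is, $\mathbb E'N\ge7T/8$.

If $\mathbb EN\ge T/2$, then $R^N(A,T)\ge4H\ge4T/H$. Otherwise the two laws are at total variation distance at least $3/8$. Pinsker's inequality then gives

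$$\frac9{32}\le\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{16\varepsilon^2}\beta\,\mathbb EN.$$

So $R^N(A,T)\ge9\beta/(512\varepsilon)\ge\beta T/(500H)$. ∎

*Proof (of Theorem 2(b)).* Write $\pi_t=p_t(2)$. In $A^\gamma$, the learner's mean payoffs against columns 1 and 2 are $\frac12+\frac14(\pi_t-\gamma)$ and $\frac12-\frac14(\pi_t-\gamma)$.

Let $\mathbb P$ be the law of play in $A^\gamma$ when the opponent chooses column 1 with probability $\frac12-\frac1{2\sqrt T}\operatorname{sgn}(\pi_t-\gamma)$. Then

$$R^N(A^\gamma,T)\ge\frac1{4\sqrt T}\,\mathbb E_{\mathbb P}\sum_{t=1}^T|\pi_t-\gamma|.\tag{16}$$

Let $\mathbb Q$ be the law of play when row 2 is raised by $\varepsilon\le1/4$ and the opponent plays uniformly at random. The external regret bound gives $\mathbb E_{\mathbb Q}\sum_t(1-\pi_t)\le T/8$. By Markov's inequality, the event $\mathcal D=\{\sum_t\pi_t\ge2\gamma T\}$ has $\mathbb Q(\mathcal D)\ge3/4$.

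Stop after the first round in which the running sum of the $\pi_t$ reaches $2\gamma T$, or at time $T$ if there is no such round. The stopped history determines $\mathcal D$, and the stopped sum is at most $2\gamma T+1\le3\gamma T$. The relative entropy of the stopped laws therefore satisfies

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le T\cdot\frac6{4T}+3\gamma T\cdot6\varepsilon^2=\frac32+\frac{1152\,\gamma H^2}T.$$

The first term accounts for the columns, and the second for the rewards of row 2.

Data processing gives $\mathbb Q(\mathcal D)\log(1/\mathbb P(\mathcal D))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Hence

$$\mathbb P(\mathcal D)\ge\exp\big(-3-1536\,\gamma H^2/T\big).$$

On $\mathcal D$ we have $\sum_t|\pi_t-\gamma|\ge\gamma T$. Substituting in (16) and using $4e^3<100$ completes the proof. ∎

## 6 Examples

Rock-paper-scissors and matching pennies have unique equilibria. With $H=\sqrt T\log T$, STB secures their value up to a polylogarithmic loss while keeping $\tilde O(\sqrt T)$ external regret.

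Multiple equilibria are not by themselves an obstacle. Consider a game with a safe first row and a risky second row,

$$\begin{pmatrix}1/2&1/2\\a&1/4\end{pmatrix},\qquad0<a<1.$$

Its value is $1/2$, and the opponent has infinitely many minimax strategies. For $a<1/2$ there is no borderline row, and STB has polylogarithmic Nash regret. For $a\ge1/2$ the second row is borderline. An external regret budget $T^\theta$, with $1/2<\theta<1$, then makes the optimal Nash regret $\Theta(T^{1-\theta})$.

The obstacle remains if the constant in the external regret bound may depend on the game. Suppose that $R^E(A,T)=O(T^\theta)$ for each fixed $A$. Consider the Bernoulli games with rows $(1/2,1/2)$ and $(3/4+h,1/4+h)$, for $h\in[0,1/8]$.

For a fixed horizon and opponent strategy, the expected external regret is continuous in $h$. So for each integer $k$, the set of $h$ where it is at most $kT^\theta$, for all horizons and opponents, is closed. These sets cover $[0,1/8]$, and by Baire's theorem one of them contains an open interval. The proof of Theorem 2(a) uses the external regret bound only at $h+2\varepsilon$. Hence every game in that interval has Nash regret $\Omega(T^{1-\theta})$.

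## 7 Conclusion and Future Work

Among games with entries in $(0,1)$, polylogarithmic Nash regret is compatible with worst-case external regret $\tilde O(\sqrt T)$ exactly when there is no borderline row. One learner can achieve this in all such games precisely when its budget grows faster than $\sqrt{T\log T}$. In the other games, the optimal product of the two regrets is of order $T$, over the range of budgets in Remark 2.

Our algorithm uses the horizon, and we have not determined the best power of the logarithm in Theorem 1. The constants $T_0$ and $D_A$ are also very large, because the analysis waits for $\omega$ to exceed quantities that depend on the dimensions and, for $D_A$, on the game. A version with polynomial dependence on these quantities is a natural next step.

## Appendix

### Proof of Lemma 1

If every row is essential, there is nothing to prove. Otherwise put $f(y)=\max_{i\notin S(A)}A(i,y)$.

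Strict complementarity [14] states that each $i\notin S(A)$ has $A(i,y')<V(A)$ for some $y'\in Y^*(A)$. Since no row is borderline, it follows that $f<V(A)$ on all of $Y^*(A)$.

Suppose that no $\Delta$ works. By compactness, some distribution $y$ satisfies

$$\max_{i\in S(A)}A(i,y)\le V(A)\le f(y).$$

Join $y$ to a point of $Y^*(A)$ by a line segment. Along this segment, every essential row earns at most $V(A)$. By continuity, some point of the segment has $f=V(A)$. That point belongs to $Y^*(A)$, which is a contradiction. ∎

### Proof of Lemma 2

Let $w_t^+=w_t(1+\eta z_t)$, and let $o_t=(w_t^+-\frac1{4n})_+$ be the amount removed by the cap. The update rule gives

$$\eta w_tz_t=w_t^+-w_t\ge w_{t+1}-w_t+o_t-T^{-2}.$$

The weight never falls below its initial value. Summing over all past rounds and using $\eta\ge1/T$, we obtain

$$0\le\sum_to_t\le\eta\Gamma+1/T\le\eta(\Gamma+1).$$

This proves $\Gamma\ge-1$.

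Next, $a-a^2\le\log(1+a)$ for $|a|\le1/2$, so

$$\eta z_t-\eta^2z_t^2\le\log\frac{w_t^+}{w_t}\le\log\frac{w_{t+1}}{w_t}+4n\,o_t.$$

Over any interval, the logarithms on the right telescope to at most $\log T^2=2L$. Dividing by $\eta$ proves the second claim. ∎

### Proof of Lemma 3

Generate an i.i.d. sequence of rewards for each cell in advance. For a fixed cell and a fixed $s$, Hoeffding's inequality bounds the failure probability in (E1) by $2T^{-4}$.

For (E2), fix a cell $(i,j)$. Let $\xi_t$ indicate a visit to it, and put $g_t=p_t(i)\mathbf 1\{j_t=j\}$. Given the history and $j_t$, the mean of $e^{g_t/2-\xi_t}$ is

$$e^{g_t/2}\big(1-(1-e^{-1})g_t\big)\le1.$$

By Markov's inequality, the failure probability for a fixed interval is at most $e^{-4L}=T^{-4}$.

For (E3), extend the summands by zero after Stage 1. They are martingale differences bounded by $3\omega$ in absolute value. For a fixed row and interval, Azuma's inequality bounds the failure probability by $\exp(-81L/18)\le T^{-4}$.

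A union bound over cells, rows, sample sizes and the at most $T^2$ intervals completes the proof. ∎
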